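# Instance-Optimal Active Search with Region Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A searcher that senses whole regions must keep choosing between wide, noisy views and narrow, sharp ones. Existing guarantees for this problem restrict the prior and the noise, or lose factors that grow with the size $n$ of the search space. We show that a one-step rule is within a constant factor of the Bayes-optimal policy on every hierarchical instance with one target. The rule senses the region that maximizes posterior uncertainty times the squared Hellinger distance of its sensor. For every prior and every assignment of noise laws to regions, it needs $O_\eta(T)$ measurements to come within $\eta$ of the least error attainable with $T$. When the noise is Gaussian and grows with the width of the view, the rule also competes with policies that sense sets of any shape, and we obtain an explicit formula for the sample complexity under any prior. A reduction extends the guarantee to any number of targets under Gaussian noise. Greedy information gain has no such guarantee: it can lose a factor of order $\log n$ on a spatial pyramid with a uniform prior.

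## 1 Introduction

In *active search*, an agent chooses measurements one at a time in order to locate hidden targets. An aerial robot looking for survivors is a typical example. From high up it sees a large area poorly, and from low down it sees a small area well. Ma, Garnett, and Schneider (2017) formalized this as *region sensing* and asked how the robot should trade coverage against fidelity.

Their algorithm, the Region Sensing Index (RSI), greedily maximizes information gain (IG). They analyzed it in one dimension, for a uniform prior and a signal-to-noise ratio (SNR) of $\mu/\sqrt a$ on regions of size $a$. In practice the prior is a map and the SNR is whatever calibration reveals; their own satellite experiment used a measured SNR table. One would like a rule that is nearly optimal for the map and the sensor at hand. The benchmark is the Bayes-optimal policy, a dynamic program over posteriors on $n$ locations.

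We propose the *Hellinger Sensing Index* (HSI), which senses the region $A$ maximizing
$$\min\{\pi(A),\,1-\pi(A)\}\cdot h_A .$$
Here $\pi$ is the posterior, and $h_A$ is the squared Hellinger distance between the readings of $A$ with and without the target. For Gaussian noise, this score agrees up to constants with a lower bound on IG that Ma et al. used as a proof device (their Proposition 4). We show that maximizing this lower bound is constant-competitive on every hierarchy of regions (Theorem 3), while maximizing IG itself is not (Theorem 2).

The reason for the difference is that IG rewards a sharp view for being decisive in the rare event that it holds the target. A faint hint would serve equally well, since it can be confirmed cheaply afterwards. A robot guided by IG can therefore fly too low.

We also determine the optimal sample complexity for any prior and any monotone dependence of SNR on altitude (Theorems 1 and 4), and we give a constant-factor guarantee for $k$ targets (Theorem 5).

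### 1.1 Related Work

When all regions have the same noise, HSI reduces to familiar rules. On thresholds it is probabilistic bisection (Horstein 1963; Burnashev and Zigangirov 1974). On single points it follows the leader (Posner and Rumsey 1966), which is not always exactly optimal (Ernst, Rogers, and Zhou 2020). On dyadic intervals it is essentially the hiePM rule of Chiu and Javidi (2020).

For noise that depends on region size, Kaspi, Shayevitz, and Javidi (2016) and Chiu and Javidi (2020) obtained asymptotic rates under a uniform prior and a fixed noise profile. Wang, Cohen, and Zhao (2016) gave a random walk on the hierarchy that is order-optimal when every level is informative. Malloy and Nowak (2014) gave a near-optimal method for the SNR law $\mu/\sqrt a$.

For arbitrary families of tests, Chen et al. (2015) analyzed greedy IG, and Gan, Jia, and Li (2021) gave approximation algorithms. Both guarantees depend on $\log n$ and on a minimum separation between outcome laws, which is tiny for wide views. Golovin, Krause, and Ray (2010) showed that IG can fail on specially constructed tests when only a function of the hypothesis is sought.

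Constant factors are known for *noiseless* search in trees (Cicalese et al. 2014; Charikar and Chatziafratis 2017; Szyfelbein 2026). Our recursive decomposition follows the spirit of that work. To our knowledge, no constant factor was known for arbitrary priors together with region-dependent noise, for any efficient policy.

## 2 Problem Formulation

Let $\mathcal X$ be a set of $n$ locations. A *hierarchy* $\mathcal A$ is a finite family of regions $A\subseteq\mathcal X$, any two of which are nested or disjoint. A spatial pyramid in any dimension is an example. The same set may be listed several times with different sensors.

**One target.** The target $J$ has a known prior $\pi_0$. Sensing $A$ returns a fresh reading with known density $f_A^1$ if $J\in A$ and $f_A^0$ otherwise. These densities are arbitrary. Put
$$h_A=1-\int\sqrt{f_A^0f_A^1}\ \in[0,1].$$

**Many targets.** The target set $S$ has size $k$ and prior $\mathbb P(S)\propto\prod_{j\in S}\omega_j$, for arbitrary weights $\omega_j>0$. Readings are Gaussian:
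$$y=\lambda_A\,|A\cap S|+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1).\tag{1}$$
In this case $h_A=1-e^{-\lambda_A^2/8}$. The model of Ma et al. has $\omega\equiv1$ and $\lambda_A=\mu/\sqrt{|A|}$.

**The altitude model.** Here $\mathcal X$ is a $d$-dimensional cubic grid whose side is a power of two, $k=1$, and *every* subset may be sensed according to (1). The *width* of a set is the side of the smallest axis-parallel cube containing it. The SNR is a positive nonincreasing function of the width, and is at least 1 on single points.

A policy chooses regions adaptively and reports a set $\hat S$ of $k$ locations. Its Bayes risk is $\frac1k\mathbb E|S\setminus\hat S|$, which for $k=1$ is the error probability. Let $\epsilon_T^*$ be the least risk of any policy that uses at most $T\ge1$ measurements.

Throughout, $0<\eta<1$ and logarithms are natural. The letter $C$ denotes absolute constants, and $C_d$ denotes constants depending only on $d$.

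## 3 Proposed Methods

> **Algorithm 1** Hellinger Sensing Index (HSI)
>
> **Require:** prior $\pi_0$, hierarchy $\mathcal A$, sensors
> 1. **for** $t=0,1,\dots$ **do**
> 2. &emsp;pick $A_t\in\mathcal A$ maximizing the index $h_A\min\{\pi_t(A),1-\pi_t(A)\}$
> 3. &emsp;sense $A_t$ and update $\pi_t$ to $\pi_{t+1}$ by Bayes' rule
> 4. when stopped, report a most probable location

**The inference subroutine.** The posterior is exact. Each update multiplies it by one constant inside $A_t$ and by another outside.

**The design subroutine.** One pass up the hierarchy computes all indices, so a step takes $O(n+|\mathcal A|)$ arithmetic operations. Ties are broken by an arbitrary *fixed* order on $\mathcal A$. The rule has no tuning parameters and does not need to know its budget.

### 3.1 Many Targets

For $k$ targets we cut the space into tiles that rarely hold more than one. Appendix B.6 specifies the tiles and budgets.

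> **Algorithm 2** HSI-$k$
>
> **Require:** weights, regions, SNRs, $k$, $T$, $\eta$
> 1. split $\mathcal X$ into $O(k/\eta)$ tiles and $O(k/\eta)$ marked points
> 2. in each tile, guess how many outside targets contribute to its readings; two guesses suffice
> 3. run HSI once per guess and keep the reported location as a candidate
> 4. test all candidates and marked points by point measurements
> 5. report $k$ locations, preferring those that tested positive

## 4 Theoretical Analysis

Table 1 summarizes the comparison. Complete proofs are in the appendices.

**Table 1: Guarantees at constant accuracy.** A "factor" is relative to the optimal number of measurements.

| Method | Prior | Sensors | Targets | Guarantee |
|---|---|---|---|---|
| RSI (Ma et al.) | uniform | SNR $\mu/\sqrt a$, 1d | $k$ | $\tilde O(n/\mu^2+k^2)$ measurements |
| Gan, Jia, and Li† | any | KL separation $s$ | 1 | factor $O(s^{-1}\log^2 n)$ |
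| RSI (Theorem 2) | uniform | Gaussian | 1 | factor can be $\Omega(\log n)$ |
| HSI (Theorem 3) | any | any | 1 | factor $O(1)$ |
| HSI-$k$ (Theorem 5) | any weights | Gaussian, any SNRs | $k$ | factor $O(1)$, plus $O(k)$ point tests |

† Their tests need not be hierarchical, and they compare expected costs at equal worst-case error.

### 4.1 Baseline Results

In the altitude model, give each dyadic cube $D$ the price $c_D=\max\{1,\lambda_D^{-2}\}$. For a location $j$ of positive prior mass, define
$$\rho_j(x)=\min_{D\ni j}\ c_D\Big(1+\frac{e^{-x}}{\pi_0(D)}\Big),\qquad \Lambda(j)=\int_0^{1+\log(1/\pi_0(j))}\rho_j(x)\,dx.\tag{2}$$
Informally, $\rho_j(x)$ is the cost of scanning prior mass $e^{-x}$ from the altitude best suited to $j$.

**Theorem 1** (Limits of any method). *In the altitude model, every policy that makes $T$ measurements, on sets of any shape, has risk at least $\mathbb P\big(\Lambda(J)>C_dT/\eta\big)-\eta$.*

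**Theorem 2** (Limits of information gain). *Consider the pyramid of dyadic cubes in a fixed dimension, with one uniformly distributed target and $n$ large. Let $\lambda(a)$ be the SNR on cubes of volume $a$. To reach risk $1/2$, RSI needs*

1. *$\Omega(n/\sqrt{\log n})$ measurements if $\lambda(a)=\mu/a$, with $\mu=\log n$;*
2. *$\Omega(n)$ measurements if $\lambda(a)=\mu/\sqrt a$ for $a>1$ and $\lambda(1)=3\mu$, with $\mu^2=\frac19\log n$.*

*In both cases HSI reaches any fixed positive risk with $O(n/\log n)$ measurements.*

The first sensor is a plain regional average with unit noise. The second is the sensor of Ma et al. with point measurements made three times sharper.

### 4.2 Main Results

Let $\bar\epsilon_N$ be the risk of HSI after $N$ measurements.

**Theorem 3** (HSI is instance-optimal). *There is an absolute constant $C$ such that, for one target and every hierarchy, prior, choice of sensors and $T$:*

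1. *$\bar\epsilon_N\le\epsilon_T^*+\eta$ whenever $N\ge C\eta^{-8}T$;*
2. *$\bar\epsilon_N\le400\,\epsilon_T^*+2^{-m}$ whenever $N\ge CmT$, for every integer $m\geq1$.*

*Part 1 also holds if $\epsilon_T^*$ is computed for any other sensors with the same numbers $h_A$.*

By the last sentence, a single number per region determines the difficulty of the search, up to these constants.

**Theorem 4** (Regions of any shape). *In the altitude model, HSI on the dyadic cubes has risk at most $\mathbb P(\Lambda(J)>T)+\eta$ after $C_d\eta^{-9}T$ measurements. Hence, by Theorem 1, $C_d\eta^{-10}T$ measurements bring it within $\eta$ of the best policy that makes $T$ measurements on arbitrary sets.*

The optimal sample complexity is thus governed by the quantiles of $\Lambda(J)$. For example, take a uniform prior and $\lambda(a)^2=\mu^2a^{-p}$, with $\mu\geq1$ and fixed $d,p$. Then (2) has order $n/\mu^{2/p}+\log n$ if $p\ge1$, and $n^p/\mu^2+\log n$ if $0<p<1$.

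**Theorem 5** (Many targets). *Consider model (1) with any $k$ and any weights. Suppose every single point can be sensed with SNR at least $\mu$, and that either*

*(a) the regions form a hierarchy, with arbitrary SNRs; or*

*(b) the regions are all intervals of $[n]$, the SNR is a positive nonincreasing function of length, and $\mu\ge1$.*

*Then HSI-$k$ has risk at most $\epsilon_T^*+\eta$ and uses at most $C\eta^{-13}(T+k+k/\mu^2)$ measurements.*

For $\mu\geq1$ and $T\geq k$, this budget is $O_\eta(T)$.

### 4.3 Proof Sketch

The usual argument divides the prior entropy by the least gain per step. This loses a factor $\log n$ whenever the search begins with a long scan, so we use a different measure of progress.

A *sweep* is, roughly, a collection of disjoint regions, and it costs $K=\sum1/h_A$. A *plan* is a decision tree of noiseless sweeps. We first show that some plan of expected cost $O_\eta(T)$ is nearly as accurate as every noisy policy with budget $T$ (Proposition A.2).

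We then show that HSI keeps pace with every plan. Let the *clock* be the accumulated variance of the posterior probabilities of the sensed regions. Two facts drive the proof.

- Each measurement shrinks the expected uncertainty of *every* region at the rate of the clock (Lemma B.1).
- While the clock advances by one unit, HSI takes $O(1/\theta)$ steps of index at least $\theta$ in expectation (Lemma B.2). This holds because HSI, having sensed an unlikely region, does not look strictly inside it until that region, or a sensed region containing it, becomes likely.

Together these facts show that HSI settles the outcome of any sweep in expected time $O(K)$, whichever regions it actually senses. Summing over the plan proves Theorem 3.

## 5 Discussions

For one target in a hierarchy, looking ahead saves at most a constant factor at any fixed tolerance, provided the one-step score is chosen correctly. The change to RSI is small: the credit given to a sharp view should stop growing once its SNR reaches a constant.

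Our constants and powers of $\eta$ are not optimized, and we report no experiments. For $k>1$, the algorithm needs its budget in advance and is not a one-step rule on the joint posterior. Travel costs, and overlapping regions with unrelated noise levels, are not covered.

---

# Appendix

## A Theoretical Properties for Baseline Methods

### A.1 Trees, Sweeps and Plans

Draw the hierarchy as a tree with one vertex per region and an extra root. Join each region to the next larger one, or to the root if there is none; copies of the same set form a chain. Place each location at the lowest vertex whose region contains it, or at the root.

Regions now correspond to edges. Removing an edge $e$ splits the vertices into two *sides*, and the law of a reading at $e$ depends only on which side holds the target. So the law $\mathbb P_z$ of a run with the target at $z$ is defined for every vertex $z$. Any two sides are nested, are disjoint, or together cover the tree.

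A *sweep* is a set $F$ of edges with $h_e>0$ for which one can choose pairwise disjoint sides, one per edge. Its cost is $K(F)=\sum_{e\in F}1/h_e$.

A *plan* is a family of subtrees, called *cells*, built recursively from the whole tree. A cell $P$ is either terminal or is given a nonempty sweep $F_P$ of its own edges. In the second case its children are the components of $P-F_P$. The edges leaving $P$ form another sweep, $\partial P$. The *price* and *value* of the plan are
$$\Gamma=\sum_{P\text{ nonterminal}}\pi_0(P)\big(K(F_P)+K(\partial P)\big),\qquad s=\sum_{P\text{ terminal}}\max_{j\in P}\pi_0(j).$$

The next lemma is a version of known bounds for adaptive experiments (Jayram 2009; Foster et al. 2021).

**Lemma A.1.** *Run a policy of bounded length in two environments, giving transcript laws $\mathbb P$ and $\mathbb P'$. Let $d_t$ be the squared Hellinger distance between the two laws of the reading requested at step $t$. Then $\mathrm{TV}(\mathbb P,\mathbb P')\le4\big(\mathbb E'\sum_td_t\big)^{1/2}$.*

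*Proof.* Work under $\mathbb P'$. Let $Z_t$ be the square root of the likelihood ratio of the first $t$ readings. Then $Z_t^2$ is a supermartingale, and $\mathbb E'[Z_{t+1}\mid\text{past}]=(1-d_t)Z_t$.

Let $Z^*$ be the value of $Z_t$ when it first reaches $[2,\infty)$, or its final value $Z$ if it never does. Writing $X=\sum_td_t$, we have $1-\mathbb E'Z^*\le2\mathbb E'X$. Hence $\mathbb E'(1-Z^*)^2\le2-2\mathbb E'Z^*\le4\mathbb E'X$. Since $(1-Z)_+\le|1-Z^*|$,
$$\mathrm{TV}=\mathbb E'(1-Z^2)_+\le2\,\mathbb E'|1-Z^*|\le4\sqrt{\mathbb E'X}.\qquad\square$$

### A.2 Every Policy Is Matched by a Plan

**Proposition A.2.** *Let $1/\delta\ge2$ be an integer. There is a plan of price at most $36\delta^{-5}T$ whose value $s$ satisfies $1-\epsilon_T^*\le s+29\delta$. The plan depends on the sensors only through the numbers $h_e$.*

*Proof.* **Part 1: a threshold for each subtree.** Let $P$ be a subtree of positive mass, and put $\pi_P=\pi_0(\cdot\mid P)$. Choose a median $z\in P$, so that each component of $P-z$ has $\pi_P$-mass at most $1/2$. For an edge $e$ of $P$, let $V_e$ be its side not containing $z$, and call $h_e\pi_P(V_e)$ its score.

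Let $\theta_P$ be the largest $\theta>0$ such that the sides of score at least $\theta$ cover $\pi_P$-mass at least $\delta$. Put $\theta_P=0$ if there is none. We claim:

$(*)$ *Suppose a policy senses edges of $P$ at most $m$ times, where $m\theta_P\le\delta^2$. Given $J\in P$, the joint law of $J$ and the transcript is within $5\delta$ of the product $\pi_P\otimes\mathbb P_z$ in total variation.*

Indeed, the union $H$ of the sides of score above $\theta_P$ has $\pi_P$-mass less than $\delta$. An edge separates $j\in P$ from $z$ only if it lies in $P$ and $j\in V_e$. Every edge of $P$ satisfies $h_e\pi_P(V_e\setminus H)\le\theta_P$. By Lemma A.1 and Cauchy–Schwarz,
$$\sum_j\pi_P(j)\,\mathrm{TV}(\mathbb P_j,\mathbb P_z)\le\delta+4\sqrt{m\theta_P}\le5\delta .$$

**Part 2: the plan.** Put $M=6\delta^{-4}T$. Let $\Sigma(P)$ be the sum of $1/\theta_{P'}$ over the strict ancestors $P'$ of a cell $P$. Cells of mass zero are terminal. Any other cell is terminal if it is *quiet*, meaning $T\theta_P\le\delta^2$, or *deep*, meaning $\Sigma(P)\ge M$.

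Otherwise let $F_P$ consist of the edges whose sides $V_e$ are maximal among those of score at least $\theta_P$. These sides are disjoint, so
$$K(F_P)\le1/\theta_P<T/\delta^2.$$
Every child of $P$ has mass at most $(1-\delta)\pi_0(P)$. Every cell has $\Sigma\le2M$, and averaging $\Sigma$ over the terminal cells gives
$$\sum_{P\text{ nonterminal}}\pi_0(P)/\theta_P\le2M.\tag{A.1}$$
An edge of $F_P$ borders at most two cells in the $i$th generation below $P$, each of mass at most $(1-\delta)^i\pi_0(P)$. Hence $\Gamma\le(1+2/\delta)\,2M\le36\delta^{-5}T$.

**Part 3: cells are rarely skipped.** Fix a policy with $T$ measurements. Put $\ell=\delta^{-2}$, so that $(1-\delta)^\ell\le\delta^2$. For nonterminal $P$, let $m_P=\lceil\delta^2/\theta_P\rceil$. Let $P^+$ be the cell containing $J$ that lies $\ell$ generations below $P$, if there is one.

Say that a run *skips* $P$ if $P^+$ exists, the report is correct, and fewer than $m_P/2$ measurements are made on edges that lie in $P$ but not in $P^+$. We claim
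$$\mathbb P(\text{skip }P\mid J\in P)\le6\delta.\tag{A.2}$$
Interrupt the policy when it has chosen its $m_P$th measurement in $P$ but has not yet seen the reading. Then $(*)$ applies. A skip requires one of two events:

- There is no interruption, and the policy correctly reports a location of $\pi_P$-mass at most $\delta^2$.
- There is an interruption, and more than half of the $m_P$ chosen measurements lie in $P^+$.

Under the product law, condition on the transcript. The first event has probability at most $\delta^2$. A given edge lies in at most one cell of each generation, so it lies in $P^+$ with probability at most $\delta^2$. By Markov's inequality, the second event has probability at most $2\delta^2\leq\delta$. The transcript determines which case applies, so (A.2) follows.

**Part 4: the success probability.** By $(*)$, the probability that the policy succeeds with $J$ in a quiet terminal cell is at most $s+5\delta$.

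Suppose instead that it succeeds with $J$ in a deep cell. Let $P_0\supset\dots\supset P_r$ be the cells containing $J$, so that $\sum_{i<r}1/\theta_{P_i}\ge M$. The terms with $i>r-\ell$ contribute at most $\ell T/\delta^2=M/6$.

An edge lies in $P_i$ but not in $P_{i+\ell}$ for at most $\ell$ values of $i$. So the cells with $i\le r-\ell$ that are not skipped satisfy $\sum m_{P_i}/2\le\ell T$. They contribute at most $2\ell T/\delta^2=M/3$.

The skipped cells must therefore contribute at least $M/2$. By (A.1) and (A.2), their expected contribution is at most $12\delta M$. So this case has probability at most $24\delta$. $\square$

### A.3 The Proof of Theorem 1

The function $\rho_j$ is nonincreasing and satisfies $\rho_j(x')\le e^{|x-x'|}\rho_j(x)$.

Let the policy sense $A_0,\dots,A_{T-1}$, and append a measurement $A_T$ of the reported point. Call a measurement *sharp* if its SNR is at least 1, and *faint* otherwise. Let $\sigma$ be the first time that a sharp measurement contains $J$. Success implies $\sigma\le T$.

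Let $x_t$ be the log-likelihood ratio of the first $t$ readings, for a target at $J$ against no target. Cover $A_t$ by at most $3^d$ disjoint dyadic cubes no wider than $A_t$, and let $D_t(j)$ be the one containing $j$. Changing measure to the law with no target gives
$$Y_t:=\frac{1\{J\in A_t\}\,e^{-x_t}}{\pi_0(D_t(J))},\qquad\mathbb EY_t=\mathbb E_\emptyset\sum_{j\in A_t}\frac{\pi_0(j)}{\pi_0(D_t(j))}\le3^d.\tag{A.3}$$

Put $\Phi(x)=\int_0^{x_+}\min\{u,1\}\rho_J(u)\,du$. Its derivative is Lipschitz, with $0\le\Phi'\le\rho_J$ and $\Phi''\le\rho_J$ almost everywhere.

Condition on $J$ and the past. A measurement that misses $J$ leaves $x_t$ unchanged. A faint measurement that contains $J$ and has SNR $\lambda$ adds $\Delta\sim\mathcal N(\lambda^2/2,\lambda^2)$. By Taylor's theorem, the expected increase of $\Phi(x_t)$ is then at most
$$\rho_J(x_t)\,\mathbb E\big[\Delta+\tfrac12\Delta^2e^{|\Delta|}\big]\le C\lambda^2\rho_J(x_t)\le C(1+Y_t).$$
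The last step uses $c_{D_t(J)}\le\lambda^{-2}$. By (A.3), $\mathbb E\Phi(x_{\sigma\wedge T})\le C_dT$.

On $\{\sigma\le T\}$, split the integral in (2) at $x_\sigma-1$. The lower part is at most $e\Phi(x_\sigma)$. In the upper part use the cube $D_\sigma(J)$, whose price is 1. This gives
$$\Lambda(J)\le e\,\Phi(x_\sigma)+e\sum_{t\le T}Y_t+1+\log\frac1{\pi_0(J)}.$$
By Markov's inequality, the first two terms exceed $C_dT/\eta$ with probability at most $\eta/2$.

For the last term, fix the noise and the policy's random choices. The report is then a function of the $T$ bits $1\{J\in A_t\}$, so it takes at most $2^T$ values. Success with $\pi_0(J)\le\eta2^{-T-1}$ therefore has probability at most $\eta/2$.

Altogether, success with $\Lambda(J)>C_dT/\eta$ has probability at most $\eta$. $\square$

### A.4 The Proof of Theorem 2

Both sensors have SNR at least 1 up to volume $\frac19\log n$. Hence $\Lambda=O(n/\log n)$, and the claim about HSI follows from Theorem 4.

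For RSI, we use a pyramid volume $a_0$ and a number $a_1\geq a_0$ such that
$$\lambda(a_0)^2\ge\log n,\qquad a\lambda(a)^2\le\tfrac19a_0\log n\quad\text{for }a>a_1.\tag{A.4}$$
In case 1, let $a_0$ be the largest volume at most $\sqrt{\log n}$, and let $a_1=9(\log n)/a_0=O(\sqrt{\log n})$. In case 2, let $a_0=a_1=1$. We show that RSI has risk above $1/2$ when $T\le n/(400a_1)$.

**Part 1: bounds on IG.** The gain $I$ from a region of posterior mass $p$ is concave in $p$ and symmetric about $1/2$. The Gaussian maximum-entropy bound gives $I\le\lambda^2p/2$.

Suppose $\lambda^2\ge\log n$ and $p\le n^{-1/4}$. The event $\{y>\lambda\}$ has probability $1/2$ under $f^1$. Under the predictive law $\bar f$ it has probability at most $p+e^{-\lambda^2/2}\le2n^{-1/4}$. By data processing, for large $n$,
$$I\ge p\,\mathrm{KL}(f^1\|\bar f)\ge p\big(\tfrac18\log n-\tfrac32\log2\big)\ge\tfrac1{10}\,p\log n.\tag{A.5}$$

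**Part 2: wide steps are rare.** Call a step *wide* if it senses a cube of volume above $a_1$. Let $\tau$ be the first time that some cube of volume $a_0$ has mass at least $1/2$.

Suppose RSI senses a cube $A$ of volume $a>a_1$ at a time $t<\tau$. Some subcube $B$ of volume $a_0$ has $\pi_t(B)\ge\pi_t(A)a_0/a$. By (A.4), $I(A)\le\frac1{18}\pi_t(B)\log n$. Since $I(A)\ge I(B)$, inequality (A.5) forces $\pi_t(B)>n^{-1/4}$. Monotonicity in $p\leq1/2$ then gives $I(A)\ge I(B)\geq\frac1{10}n^{-1/4}\log n$.

The expected total gain is at most $\log n$. So the expected number of wide steps before $\tau$ is at most $10n^{1/4}$.

**Part 3: the remaining steps see too little.** Stop RSI at $\tau\wedge T$ and guess the most probable cube of volume $a_0$. The probability that this cube contains $J$ is at least half of RSI's success probability at time $T$.

Also stop rather than exceed $\sqrt n$ wide steps. By Part 2, this changes the run with probability $o(1)$. Compare the stopped policy with its run when there is no target, using $h\le\min\{1,\lambda^2\}$. Lemma A.1, averaged over $J$, bounds the probability of a correct guess by
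$$\frac{a_0}n+4\sqrt{\frac{Ta_1+\sqrt n\,a_0\log n}{n}}\le\frac15+o(1).$$
So RSI succeeds with probability at most $2/5+o(1)$. $\square$

## B Theoretical Properties for HSI

We keep the tree notation of A.1. At step $t$, let $V_t$ be a side of the sensed edge with $\pi_t(V_t)\le1/2$, and let $g_t$ be the index of that edge. If $g_t=0$, the posterior never changes again, so such steps can be ignored.

Write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments given the first $t$ readings. Define the clock $Q_t$ by
$$q_t=\mathrm{Var}_t\big(\pi_{t+1}(V_t)\big),\qquad Q_t=\sum_{t'<t}q_{t'} .$$
HSI depends only on the current posterior. Each result below holds for every prior, so it also holds for a run restarted at a stopping time.

### B.1 Basic Properties of One Measurement

For an edge $e$ with a side $U$, put $w_t(e)=\sqrt{\pi_t(U)(1-\pi_t(U))}$.

**Lemma B.1.** *Let $p=\pi_t(V_t)$ and $p'=\pi_{t+1}(V_t)$. Then*

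*(a) $\mathbb E_t(\sqrt{p'}-\sqrt p)^2\ge g_t/8$;*

*(b) $\mathbb E_t\,w_{t+1}(e)\le e^{-q_t/8}\,w_t(e)$ for every edge $e$.*

*Proof.* (a) Let $f$ and $f'$ be the densities of the reading when the target is inside and outside $V_t$. Put $\bar f=pf+(1-p)f'$. Since $p'=pf/\bar f$, the left side equals $p\int(\sqrt f-\sqrt{\bar f})^2$. Moreover,
$$\big|\sqrt f-\sqrt{\bar f}\big|=\frac{(1-p)|f-f'|}{\sqrt f+\sqrt{\bar f}}\ge\tfrac14\big|\sqrt f-\sqrt{f'}\big| .$$
The claim follows from $\int(\sqrt f-\sqrt{f'})^2=2h$ and $g_t=hp$.

(b) Assume $w_t(e)>0$, since otherwise both sides vanish. Some side $U$ of $e$ lies within a side $Y$ of the sensed edge. Put $x=\pi_t(U)$ and $X=\pi_{t+1}(Y)/\pi_t(Y)$. Then $\pi_{t+1}(U)=xX$ and $\mathbb E_tX=1$.

An increasing and a decreasing function of $X$ are negatively correlated. Together with Jensen's inequality, this gives
$$\mathbb E_t\sqrt{xX(1-xX)}\le\mathbb E_t\sqrt{xX}\cdot\mathbb E_t\sqrt{1-xX}\le w_t(e)\,\mathbb E_t\sqrt X .$$
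Finally, $|\sqrt X-1|\ge|\pi_{t+1}(Y)-\pi_t(Y)|/2$. Hence $1-\mathbb E_t\sqrt X=\frac12\mathbb E_t(\sqrt X-1)^2\ge q_t/8$. $\square$

### B.2 The Number of Steps per Unit of the Clock

**Lemma B.2.** *Let $\theta>0$, let $\tau$ be a stopping time, and let $N_\theta=\#\{t<\tau:g_t\ge\theta\}$.*

*(a) $\theta\,\mathbb EN_\theta\le C(1+\mathbb EQ_\tau)$.*

*(b) If a fixed location $j$ has $\pi_t(j)\ge3/4$ for all $t<\tau$, then $\theta\,\mathbb EN_\theta\le C(1-\pi_0(j))$.*

*Proof.* By monotone convergence we may assume that $\tau$ is bounded. Call step $t$ *small* if $\pi_t(V_t)\le1/4$. We maintain a list of sides, initially empty, by two rules.

- Before the reading of a small step, delete the members contained in $V_t$, and insert $V_t$.
- After any reading, delete the members of mass at least $1/2$.

**Part 1: HSI never splits a member.** We show by induction that each member $V$ present at the start of step $t$ is contained in $V_t$ or disjoint from it. The two sides cannot cover the tree, because $\pi_t(V)<1/2$ and $\pi_t(V_t)\le1/2$. It remains to exclude $V_t\subsetneq V$.

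Let $t'<t$ be the step at which $V$ was last inserted. By induction, no measurement since then has split $V$. So on $V$, the posterior $\pi_t$ is a constant multiple of $\pi_{t'}$. If $V_t\subsetneq V$, this constant is positive because $g_t>0$. Both sides have mass below $1/2$ at both times, so their indices were multiplied by this same constant. The edge of $V$ was preferred at time $t'$, and ties follow a fixed order. It is therefore still preferred at time $t$, a contradiction.

In particular, the members are always pairwise disjoint.

**Part 2: a potential.** For a member $V$, let $h_V$ be the Hellinger number of its edge, put $a_V=\theta/h_V$, and set
$$\gamma_V(x)=\big(\sqrt{x+a_V}-\sqrt{a_V}\big)^2=x\cdot\frac{\sqrt{1+h_Vx/\theta}-1}{\sqrt{1+h_Vx/\theta}+1}.$$
This function is convex and at most $x$. The ratio $\gamma_V(x)/x$ is an increasing function of $h_Vx$ alone. Summing over the members, define
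$$G=\sum_V\gamma_V(\pi(V))\le1,\qquad H=16\sum_V\big(\pi(V)-\tfrac14\big)_+^2 .$$

Neither list rule decreases $G-H$. At an insertion, $V_t$ has at least the total mass of the members it replaces, and at least the index of each. So $G$ does not fall, and the affected terms of $H$ are zero. Deleting a member of mass at least $1/2$ lowers $H$ by at least 1 and $G$ by at most 1.

**Part 3: the effect of a reading.** Use $p,p'$ as in Lemma B.1. The members are disjoint, so the absolute changes of their masses sum to at most $\|\pi_{t+1}-\pi_t\|_1=2|p'-p|$. Each change has mean zero. Since the second derivative of $(x-\frac14)_+^2$ is at most 2, the expected increase of $H$ is at most $64q_t$.

By convexity, no term of $G$ decreases in expectation. Consider a small step with $g_t\ge\theta$, and write $a=a_{V_t}$, so that $a/p=\theta/g_t\le1$. Since $a\le p$,
$$|\sqrt{p'+a}-\sqrt{p+a}|\ge\tfrac13|\sqrt{p'}-\sqrt p|.$$
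By Lemma B.1(a), the term of $V_t$ gains
$$\mathbb E_t\gamma_{V_t}(p')-\gamma_{V_t}(p)=\sqrt{\frac a{p+a}}\;\mathbb E_t\big(\sqrt{p'+a}-\sqrt{p+a}\big)^2\ge\sqrt{\frac\theta{2g_t}}\cdot\frac{g_t}{72}\ge\frac\theta{102}.$$

The quantity $G-H$ starts at 0 and never exceeds 1. So the small steps contribute at most $102(1+64\,\mathbb EQ_\tau)$ to $\theta\,\mathbb EN_\theta$.

At any other step, $q_t\ge p\,\mathbb E_t(\sqrt{p'}-\sqrt p)^2\ge g_t/32$. These steps contribute at most $32\,\mathbb EQ_\tau$. This proves (a).

In case (b), every step before $\tau$ is small and no member contains $j$. The second list rule can apply only after the last reading. Just after that reading, $G\le1-\pi_\tau(j)$, which has mean $1-\pi_0(j)$. Using $G$ alone proves (b). $\square$

### B.3 HSI Keeps Pace with Every Plan

Let $u_t(e)$ be the mass of the lighter side of $e$.

**Lemma B.3.** *Let $F$ be a union of two sweeps, with $K=\sum_{e\in F}1/h_e$. Put $U_t=\sum_{e\in F}u_t(e)$. For $0<\delta<1$,*
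$$\mathbb E\,\#\{t\ge0:U_t\ge\delta\}\le C\delta^{-3/2}K .$$

*Proof.* Put $W_t=\sum_{e\in F}w_t(e)/\sqrt{h_e}$. By Lemma B.1(b), $e^{Q_t/8}W_t$ is a nonnegative supermartingale. Since $U_0\le2$, Cauchy–Schwarz gives $W_0\le\sqrt{2K}$.

Every edge satisfies $u_t(e)\le g_t/h_e$ and $u_t(e)\le2w_t(e)^2$. Therefore
$$U_t\le g_tK,\qquad U_t\le\sqrt{2g_t}\,W_t .\tag{B.1}$$

Say that a step with $U_t\ge\delta$ has *type* $(m,\theta)$ if $m\le Q_t<m+1$ and $\theta\le g_t<2\theta$. By the first inequality in (B.1), it suffices to consider integers $m\geq0$ and $\theta=2^i\delta/K$ with integers $i\ge0$.

At a step of type $(m,\theta)$, the second inequality gives $e^{Q_t/8}W_t\ge e^{m/8}\delta/(2\sqrt\theta)$. By the maximal inequality, such a step ever occurs with probability at most $Ce^{-m/8}\sqrt{K\theta}/\delta$.

Restart at the first such step, and stop when the clock reaches $m+1$. The clock advances by at most 2 in between. By Lemma B.2(a), the conditional expected number of steps of this type is at most $C/\theta$. Summing over types gives
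$$C\sum_{m\geq0}e^{-m/8}\sum_{i\geq0}\frac1\delta\sqrt{\frac{K}{2^i\delta/K}}\le C\delta^{-3/2}K .\qquad\square$$

**Proposition B.4.** *Fix a plan of price $\Gamma$, and let $0<\delta\le1/2$. Let $\tau$ be the first time that HSI gives some terminal cell mass above $1-\delta$. Then $\mathbb E\tau\le C\delta^{-3/2}\Gamma$.*

*Proof.* Charge each step $t<\tau$ to the smallest cell $P$ with $\pi_t(P)>1-\delta$. This cell is nonterminal. Put $F=F_P\cup\partial P$.

The vertices on the heavier side of every edge of $F$ have total mass at least $1-U_t$. They lie in a single component of the tree with $F$ removed. That component is a child of $P$ or is disjoint from $P$, so its mass is at most $1-\delta$. Hence $U_t\ge\delta$ at every step charged to $P$.

The martingale $\pi_t(P)$ ever exceeds $1/2$ with probability at most $2\pi_0(P)$. Apply Lemma B.3 from the first time it does, and sum over $P$. $\square$

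### B.4 The Proof of Theorem 3

**Part 1.** Let $1/\delta=\lceil31/\eta\rceil$ and take the plan of Proposition A.2. Proposition B.4 gives $\mathbb E\tau\le C\delta^{-13/2}T$. So $\mathbb P(\tau>N)\le\delta$ when $N\ge C\delta^{-8}T$.

Consider the estimator that takes the terminal cell identified at time $\tau$ and reports its location of largest prior mass. That cell is wrong with probability at most $\delta$. So the estimator succeeds by time $N$ with probability at least
$$s-2\delta\ge1-\epsilon_T^*-31\delta .$$
The posterior mode at time $N$ does at least as well. The plan depends on the sensors only through $h$, which proves the last sentence of the theorem.

**Part 2.** Put $r_t=1-\max_j\pi_t(j)$. By concavity, $r_t$ and $\sqrt{r_t}$ are supermartingales. Fix an optimal policy with $T$ measurements, and let $b_j$ be its error probability when $J=j$. Along the run of HSI, $\varphi_t=\sum_j\pi_t(j)b_j$ is a martingale with mean $\epsilon_T^*$.

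We claim that for some $N_0\le CT$, and from any starting distribution,
$$\varphi_0\le r_0/400\quad\Longrightarrow\quad\mathbb E\sqrt{r_{N_0}}\le\tfrac12\sqrt{r_0}.\tag{B.2}$$
If $r_0\ge10^{-3}$, Part 1 with $\eta=10^{-4}$ gives $\mathbb Er_{N_0}\le\varphi_0+10^{-4}\le r_0/4$, which suffices.

Now let $0<r_0<10^{-3}$, and let $j$ be the most probable location. Then $b_j\le1/4$. Divide the other locations into $\mathcal G=\{i\ne j:b_i\le1/4\}$ and the remainder $\mathcal B$. Markov's inequality gives $\pi_0(\mathcal B)\le r_0/100$.

For $i\in\mathcal G$, the fixed policy has $\mathrm{TV}(\mathbb P_i,\mathbb P_j)\ge1/2$. By Lemma A.1, the sum of $h_e$ over its measurements separating $i$ from $j$ has $\mathbb P_j$-mean at least $1/64$. Multiply by $\pi_t(i)$ and sum over $i\in\mathcal G$. Whenever $\pi_t(j)\ge1/2$, each of the $T$ measurements contributes at most $g_t$, so
$$Tg_t\ge\pi_t(\mathcal G)/64 .$$

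Let $\tau$ be the first time that $\pi_t(\mathcal G)\le r_0/100$ or $\pi_t(j)<3/4$. Lemma B.2(b) with $\theta=r_0/(6400T)$ gives $\mathbb E\tau\le CT$. Choose $N_0$ so that $\mathbb P(\tau>N_0)\le1/100$.

The variable $x=1-\pi_{\tau\wedge N_0}(j)$ has mean $r_0$. Three events cover all outcomes, and we bound their contributions to $\mathbb E\sqrt x$.

- The event $\tau>N_0$ contributes at most $\sqrt{r_0/100}$, by Cauchy–Schwarz.
- Stopping with $\pi_\tau(\mathcal G)\le r_0/100$ contributes at most $\sqrt{r_0/100+\pi_0(\mathcal B)}\le\sqrt{r_0/50}$.
- The event $x>1/4$ contributes at most $2\mathbb Ex=2r_0$.

The total is less than $\frac12\sqrt{r_0}$. Since $r_{\tau\wedge N_0}\le x$, this proves (B.2).

Finally, let $\sigma$ be the first $i\ge0$ with $\varphi_{iN_0}>r_{iN_0}/400$. Iterating (B.2) gives
$$\mathbb E[r_{mN_0};\sigma\ge m]\le\mathbb E[\sqrt{r_{mN_0}};\sigma\ge m]\le2^{-m}.$$
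Optional stopping gives $\mathbb E[r_{mN_0};\sigma<m]\le\mathbb E[r_{\sigma N_0};\sigma<m]\le400\,\epsilon_T^*$. Adding the two bounds completes the proof. $\square$

### B.5 The Proof of Theorem 4

We first give a noiseless strategy that pays $c_D$ to learn whether $J\in D$, and finds $J$ at total cost at most $C_d\Lambda(J)$.

At the start of round $i=0,1,\dots$, it knows that $J$ lies in a set $R$ with $\pi_0(R)\le2^{-i}$. The set $R$ is a dyadic cube with at most one dyadic subcube, the *hole*, removed. The strategy stops when $R$ is a single point. Put $x=i\log2$. A round has two stages.

**Scanning.** For $v=1,2,4,\dots$, consider the maximal cubes with $c_D(1+2^{-i}/\pi_0(D))\le v$. Query those that meet $R$, until one contains $J$.

For a given $v$ these cubes are disjoint. Those inside $R$ cost at most $v2^i\pi_0(R)\le v$ in total. Any other contains the hole or all of $R$, so there is at most one, and it costs at most $v$. The scan ends with $v\le2\rho_J(x)$, and so costs at most $8\rho_J(x)$.

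Intersect $R$ with the cube found. The outer cube of $R$ and all its subcubes now have price at most $2\rho_J(x)$.

**Halving.** This stage uses the centroid shrink of Arya et al. (1998). Let $D_1$ be the smallest cube holding more than half the mass of $R$. Let $D_2$ be the smallest cube containing $D_1$ and the hole. Query $D_1$, $D_2$ and their children, at cost at most $C_d\rho_J(x)$.

Either $D_1=D_2$, or $D_1$ and the hole lie in different children of $D_2$. So each resulting piece is again a cube with at most one hole. Each is a single point or has at most half the mass of $R$.

Round $i$ occurs only if $2^{-i}\ge\pi_0(J)$. Since $\rho_J$ changes by at most a factor of 2 on an interval of length $\log 2$, the total cost is at most $C_d\Lambda(J)$.

Now consider erasure sensors, which reveal $1\{J\in D\}$ with probability $h_D$ and otherwise return a blank. Their squared Hellinger distances are exactly $h_D$. They simulate a noiseless query with $1/h_D\le9c_D$ measurements on average. By Markov's inequality, $C_dT/\eta$ such measurements give risk at most $\mathbb P(\Lambda(J)>T)+\eta/2$. The last sentence of Theorem 3, with tolerance $\eta/2$, transfers this to HSI with the Gaussian sensors. $\square$

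### B.6 The Proof of Theorem 5

Isolating targets in small tiles is a standard device (see Malloy and Nowak 2014). Our tiles in case (a) are tree clusters with two boundary vertices, as in Alstrup et al. (2005).

Let $1/\delta=\lceil17/\eta\rceil$. A *point test* decides whether $j\in S$ with error probability at most $\delta^2$. It needs at most $n_0=\lceil C(1+\mu^{-2})\log(1/\delta)\rceil$ readings. Put
$$T_0=\lceil T/(\delta k)\rceil,\qquad T'=T_0+n_0/\delta,\qquad p_j=\mathbb P(j\in S).$$

**Part 1: the tiles.** In case (a), add regions of SNR zero until the hierarchy is a binary tree whose leaves are the points. Number the points from left to right.

In both cases, mark point $j$ if the interval $(\sum_{i<j}p_i,\sum_{i\le j}p_i]$ contains a multiple of $\delta$. At most $k/\delta$ points are marked. Every run of consecutive unmarked points has $p$-mass below $\delta$.

In case (b), the tiles are the maximal such runs. An interval *belongs to* a tile if it contains some but not all of the tile's points.

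In case (a), also mark the region $\mathcal X$ and all lowest common ancestors of marked points. This marks at most $k/\delta$ internal regions. For each child $D$ of a marked internal region, let $D'$ be the largest marked region contained in $D$, or $\emptyset$ if there is none. It is unique because the marks are closed under common ancestors. The nonempty sets $D\setminus D'$ are the tiles, and each is a union of at most two runs. A region $A$ *belongs to* this tile if $A\subseteq D$ and $A\not\subseteq D'$. Such a region contains $D'$ or is disjoint from it.

In both cases:

- At most $2k/\delta$ tiles partition the unmarked points, and each has $p$-mass at most $2\delta$.
- Each region belongs to at most two tiles.
- A region that does not belong to a tile contains all of it or none of it.

Fix a tile $I$, and condition on $|S\cap I|=1$ and on $S\setminus I$. The target in $I$ then has law proportional to $\omega$. Readings of regions not belonging to $I$ do not depend on its position.

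Let $s_I$ be the optimal success probability with $T'$ measurements in the following one-target problem on $I$. In case (a), it uses the regions belonging to $I$, with the contribution of $S\setminus I$ subtracted; their traces on $I$ form a hierarchy. In case (b), it is the altitude model on $I$, padded to a power of two with points of mass zero. There, a reading of a set can be simulated from a reading of its trace on $I$ by rescaling and adding noise.

Put $\alpha_I=\mathbb P(|S\cap I|=1)$, so that $\sum_I\alpha_I\le k$. Define
$$B=\sum_{j\text{ marked}}p_j+\sum_I\alpha_Is_I .$$

**Part 2: no policy with $T$ measurements finds more than $B+6\delta k$ targets in expectation.** For $i\ne j$ we have $\mathbb P(i,j\in S)\le p_ip_j$. This is Newton's inequality $e_{k-2}e_k\le e_{k-1}^2$ for the elementary symmetric polynomials in the other weights. So the expected number of targets that share a tile is at most $\sum_I(\sum_{j\in I}p_j)^2\le2\delta k$.

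At most $2\delta k$ tiles receive more than $T_0$ measurements of regions belonging to them. At most $\delta k$ tiles contain more than $1/\delta$ reported points.

Under the conditioning of Part 1, consider the event that the policy reports the target of $I$ and exceeds neither limit there. Its probability is at most $s_I+\delta$. Indeed, a one-target policy can simulate it with $T_0$ measurements and then point-test its at most $1/\delta$ reports in $I$. Adding these contributions gives $B+6\delta k$.

**Part 3: HSI-$k$ finds at least $B-11\delta k$ targets in expectation.** In case (b), run HSI on the dyadic intervals of each tile for $C\delta^{-10}T'$ steps. By Theorem 4, a lone target in $I$ becomes a candidate with probability at least $s_I-\delta$.

In case (a), first discard the regions with $h_A<\delta^2/T'$. A policy with $T'$ measurements can replace their readings by pure noise. By Lemma A.1, discarding them lowers $s_I$ by at most $4\delta$.

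If $D'=\emptyset$, or no remaining region of the tile contains $D'$, then outside targets do not affect its readings and one run of HSI suffices. Otherwise pick one such region $A$. Estimate $|A\cap S|$ by rounding the mean of $y/\lambda_A$ over $C\delta^{-3}T'$ readings, which errs with probability at most $\delta$. If the tile holds one target, then $|D'\cap S|$ equals $|A\cap S|$ or $|A\cap S|-1$. These are the two guesses.

For each guess, subtract its contribution from the readings of regions containing $D'$, and run HSI for $C\delta^{-8}T'$ steps. By Theorem 3, a lone target becomes a candidate with probability at least $s_I-4\delta-\delta-\delta$.

In both cases the candidates and marked points include at least $B-6\delta k$ targets in expectation. There are at most $5k/\delta$ of these points, so the expected number of wrong point tests is at most $5\delta k$. Each wrong test removes at most one target from the final report. This proves the claim.

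By Parts 2 and 3, the risk exceeds $\epsilon_T^*$ by at most $17\delta\le\eta$. The number of measurements is at most
$$C\delta^{-11}kT'\le C\delta^{-13}(T+k+k/\mu^2).\qquad\square$$
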